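# Rate of convergence of higher order methods from a single error inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method, Schröder's method and the methods of the Halley class all compute approximate zeros of the quadratic Taylor model of a system $F(x)=0$. Steihaug and Suleiman proved a convergence theorem for such methods when $F$ is three times continuously differentiable near a root with nonsingular Jacobian. If the relative model residuals are at most $\eta_k\le\eta<1$ and the steps are $O(\|F(x_k)\|)$, the iterates converge locally and Q-linearly in a weighted norm. The Q-order is at least $\min\{3,\hat p\}$ if also $\eta_k=O(\|F(x_k)\|^{\hat p-1})$ with $\hat p>1$. We give a short, self-contained proof. Comparing the model at the computed step with the model at the step to the root yields one inequality between consecutive errors, and local convergence and all the rates follow from it. An example shows that the ball containing the iterates must in general be measured in the weighted norm.

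**Keywords:** Nonlinear system of equations; Halley class; Schröder's method; Inexact methods; Q-order of convergence

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth. We study iterations for

$$F(x)=0 \tag{1}$$

that use $F$, $F'$ and $F''$ at the current point $x$ only. The classical examples move from $x$ to $x+s$, where $s=u+w$ is computed in two stages:

$$F'(x)u=-F(x),\qquad \bigl(F'(x)+\alpha F''(x)u\bigr)w=-\frac{\beta}{2}F''(x)uu. \tag{2}$$

Newton's method is $\alpha=\beta=0$, and Schröder's method [7] is $\alpha=1$, $\beta=2$. The choice $\beta=1$ gives the Halley class [4], in the form due to Gundersen and Steihaug [3]. This class contains the Chebyshev, Halley and super-Halley methods, with $\alpha=0,\frac12,1$ respectively.

Dembo, Eisenstat and Steihaug [1] analyzed inexact Newton methods through the relative residual of the linear model. Steihaug and Suleiman [8, Theorem 1] did the same for the quadratic model. For a $C^3$ function near a nonsingular root and steps of size $O(\|F(x_k)\|)$, they obtained local convergence and rates up to order three. Their proof follows the residual. It bounds $\|F(x_{k+1})\|$, converts residuals to errors at both $x_k$ and $x_{k+1}$ by a two-sided estimate, adjusts two auxiliary tolerances, and then derives the rates one at a time.

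The proof given here works directly with the error and never evaluates $F$ at the new point. It therefore needs no prior knowledge that the new point is near the root, no lower bound for $\|F\|$, and no auxiliary tolerances. Local convergence and all four rates are read off from one inequality, (11) below.

Evaluating the model at the root is a known device. It is the textbook proof for Newton's method in Dennis and Schnabel [2, Section 5.2]. Zhang [9] uses it, with the factorization (9) below, for exact minimizers of a cubic model. Lloyd [5, Proposition 1] uses it for a particular family of higher order methods, and Roubal and Valdman [6] give a related error analysis of Halley's method. Our contribution is to apply the device to an arbitrary inexact step, with a leading constant that tends to one. This is what allows any bound $\eta<1$ on the relative residual.

Section 2 contains the theorem and its whole proof. Section 3 applies it to the inexact methods of [8]. Section 4 shows by examples why the step bound and the weighted norm are needed, and corrects the norm in one clause of the statement printed in [8].

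## 2. Convergence of the framework

The quadratic model of $F$ at $x$ is

$$T(s)=F(x)+F'(x)s+\tfrac12F''(x)ss, \tag{3}$$

and $T_k$ denotes the model at $x_k$. Throughout, $\|\cdot\|$ is any fixed norm on $\mathbb R^n$, or the induced matrix norm.

> **Algorithm 2.1 (the framework of [8]).** Given $x_0$ and $0\le\eta<1$, for $k=0,1,\dots$ choose $\eta_k\in[0,\eta]$ and a step $s_k$ with
> $$\|T_k(s_k)\|\le\eta_k\|F(x_k)\|, \tag{4}$$
> and set $x_{k+1}=x_k+s_k$.

As in [8], local convergence is proved for steps that also satisfy, for a fixed $M$,

$$\|s_k\|\le M\|F(x_k)\|. \tag{5}$$

**Standard Assumptions.** The function $F$ is three times continuously differentiable near a point $x^*$ with $F(x^*)=0$, and $A=F'(x^*)$ is nonsingular.

The weighted norm is $\|a\|_*=\|Aa\|$, which is equivalent to $\|\cdot\|$.

The first lemma is needed only to place the methods (2) in the framework. It is the computation of [8, Lemma 2], with the three cases merged by the parameter $\beta$.

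**Lemma 1.** *Under the Standard Assumptions, fix $\alpha$ and $\beta$ and write $f=\|F(x)\|$. For $x$ near $x^*$, the step (2) is well defined, $s=O(f)$ and $T(s)=O(f^2)$. If $\beta=1$, then $T(s)=O(f^3)$.*

**Proof.** As $x\to x^*$ we have $F'(x)\to A$, so $F'(x)$ has a bounded inverse and $u=O(f)$. Then $F'(x)+\alpha F''(x)u\to A$ as well, so $w$ is defined and $w=O(f^2)$. Substituting (2) in (3) gives

$$T(u+w)=\frac{1-\beta}{2}F''(x)uu+(1-\alpha)F''(x)uw+\frac12F''(x)ww.$$

The three terms are $O(f^2)$, $O(f^3)$ and $O(f^4)$, and the first vanishes when $\beta=1$. $\square$

The second lemma bounds the error after an arbitrary step in terms of the model residual.

**Lemma 2.** *Under the Standard Assumptions there are $r,K>0$ with the following property. If $e=x-x^*$ and $t=\|e\|_*\le r$, then*

$$\|F(x)\|\le(1+Kt)\,t, \tag{6}$$

*and for every $s\in\mathbb R^n$,*

$$\bigl(1-2Kt-K\|s\|_*\bigr)\,\|e+s\|_*\le\|T(s)\|+Kt^3. \tag{7}$$

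**Proof.** Choose $r$ so that $F$ is $C^3$ on a neighborhood of the ball $\|x-x^*\|_*\le r$. Let $K>0$ bound $F''$ and $F'''$ on this ball, with their arguments measured in $\|\cdot\|_*$ and their values in $\|\cdot\|$. Since $F(x-e)=F(x^*)=0$, Taylor's theorem on the segment between $x$ and $x^*$ gives, for every vector $a$,

$$\|F(x)-Ae\|\le Kt^2,\qquad \|(F'(x)-A)a\|\le Kt\|a\|_*,\qquad \|T(-e)\|\le Kt^3. \tag{8}$$

The first bound implies (6). Because $F''(x)$ is symmetric, a difference of two model values factors as a difference of squares does:

$$T(s)-T(-e)=\Bigl(F'(x)+\tfrac12F''(x)(s-e)\Bigr)(e+s). \tag{9}$$

The left side has norm at most $\|T(s)\|+Kt^3$. The right side differs from $A(e+s)$ by a vector of norm at most

$$K\bigl(t+\tfrac12\|s-e\|_*\bigr)\|e+s\|_*\le\bigl(2Kt+K\|s\|_*\bigr)\|e+s\|_*.$$

Since $\|A(e+s)\|=\|e+s\|_*$, the triangle inequality gives (7). $\square$

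**Theorem 1.** *Let the Standard Assumptions hold, and let $0\le\eta<\rho<1$ and $M>0$. For every sufficiently small $\varepsilon>0$, any sequence generated by Algorithm 2.1 with steps satisfying (5) and with $\|x_0-x^*\|_*\le\varepsilon$ stays in this ball and converges to $x^*$, with*

$$\|x_{k+1}-x^*\|_*\le\rho\,\|x_k-x^*\|_*,\qquad k\ge0. \tag{10}$$

*For any sequence generated by Algorithm 2.1 that converges to $x^*$, the rate is at least*

1. *Q-superlinear if $\eta_k\to0$;*
2. *Q-quadratic if $\eta_k=O(\|F(x_k)\|)$;*
3. *Q-cubic if $\eta_k=O(\|F(x_k)\|^2)$;*
4. *of Q-order $\min\{3,\hat p\}$ if $\eta_k=O(\|F(x_k)\|^{\hat p-1})$ with $\hat p>1$.*

*When started near $x^*$, the methods (2) are well defined and converge to $x^*$. Item 2 applies to Newton's and Schröder's methods, and item 3 to the Halley class.*

**Proof.** Put $t_k=\|x_k-x^*\|_*$. Whenever $t_k\le r$, inserting (4) and (6) in (7) gives

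$$\bigl(1-2Kt_k-K\|s_k\|_*\bigr)\,t_{k+1}\le\bigl(\eta_k(1+Kt_k)+Kt_k^2\bigr)\,t_k. \tag{11}$$

*Local convergence.* By (5) and (6), $\|s_k\|_*\le M\|A\|(1+Kr)t_k$. Hence the first factor in (11) is at least $1-ct_k$, for a constant $c$ that does not depend on the sequence. Since $\eta<\rho$, every sufficiently small $\varepsilon\in(0,r]$ satisfies

$$0<\eta(1+K\varepsilon)+K\varepsilon^2\le\rho\,(1-c\varepsilon).$$

By (11), $t_k\le\varepsilon$ then implies $t_{k+1}\le\rho t_k\le\varepsilon$. Induction proves the first assertion.

*Rates.* If $x_k\to x^*$, then $t_k\to0$ and $s_k\to0$, so (11) gives

$$t_{k+1}=O\bigl(\eta_kt_k+t_k^3\bigr).$$

This proves item 1. It also proves item 4, because $\|F(x_k)\|=O(t_k)$ by (6). Items 2 and 3 are the cases $\hat p=2$ and $\hat p=3$. By equivalence of norms, these rates hold in $\|\cdot\|$ as well.

*The methods (2).* Take $\hat p=3$ if $\beta=1$, and $\hat p=2$ otherwise. By Lemma 1 there is an $M$ such that, for $x_k$ near $x^*$, the step exists and satisfies (5) and (4) with $\eta_k=M\|F(x_k)\|^{\hat p-1}$. On a small enough ball this is at most $\eta=\frac12$. The induction above keeps the iterates in that ball, and item 2 or 3 applies. $\square$

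## 3. Inexact methods

This section is an application of Theorem 1 and plays no part in its proof. Following [8], allow residuals in both stages of the Halley class. The step is $s=u+w$, where

$$F'(x)u=-F(x)+r^{(1)},\qquad \bigl(F'(x)+\alpha F''(x)u\bigr)w=-T(u)+r^{(2)}, \tag{12}$$

and, for a fixed $0<\eta<1$,

$$\|r^{(1)}\|\le\eta\|F(x)\|,\qquad \|r^{(2)}\|\le\eta\|T(u)\|. \tag{13}$$

The next result is [8, Theorem 3]. The order estimate uses the same expansion as there.

**Theorem 2.** *Under the Standard Assumptions, every method (12)–(13) converges locally to $x^*$. Suppose that $x_k\to x^*$ and that, for some $0<p,q\le1$,*

$$r_k^{(1)}=O(\|F(x_k)\|^{1+p}),\qquad r_k^{(2)}=O(\|T_k(u_k)\|^{1+q}).$$

*Then the Q-order is at least $\min\{(1+p)(1+q),3\}$ if $\alpha=1$, and at least $\min\{(1+p)(1+q),2+p\}$ if $\alpha\ne1$.*

**Proof.** Write $f=\|F(x)\|$. As in Lemma 1, for $x$ near $x^*$ we have $u=O(f)$ and $w=O(\|T(u)\|)$. Substituting (12) in (3) gives

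$$T(u)=r^{(1)}+\tfrac12F''(x)uu,\qquad T(s)=r^{(2)}+(1-\alpha)F''(x)uw+\tfrac12F''(x)ww. \tag{14}$$

Thus $\|T(u)\|\le\eta f+O(f^2)$ and $s=O(f)$. It follows that $\|T(s)\|\le\eta^2f+O(f^2)\le\eta f$ near $x^*$, and Theorem 1 gives local convergence.

Under the additional hypotheses, $T(u)$ and $w$ are $O(f^{1+p})$ along the sequence. Since $2(1+p)\ge(1+p)(1+q)$, (14) yields

$$\|T(s)\|=O\bigl(f^{(1+p)(1+q)}+|1-\alpha|f^{2+p}\bigr).$$

Apply item 4 of Theorem 1 to a tail of the sequence, with the smallest $\eta_k$ for which (4) holds. $\square$

The modified Halley class of [8] takes $r^{(1)}=0$ and computes $w$ by $j\ge1$ updates $w\leftarrow w-F'(x)^{-1}r^{(2)}$, starting from $w=0$. The residual $r^{(2)}$ starts at $T(u)=O(f^2)$, and each update multiplies it by the matrix $-\alpha(F''(x)u)F'(x)^{-1}=O(f)$. So (13) holds near $x^*$, and (14) gives $T(s)=O(f^3)$. These methods therefore converge locally and Q-cubically, which is [8, Theorem 2].

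## 4. Examples

**The step bound.** Let $F(x)=x-x^2$ and $x^*=0$, so that $T_k(s)=F(x_k+s)$. From any $x_0$, the step $s_0=1-x_0$ satisfies (4) with $\eta_0=0$ and lands on the other root. Some restriction such as (5) is therefore necessary for local convergence. In [8] it is imposed in the text preceding the theorem.

**The norm of the ball.** The statement printed in [8] says that the iterates stay in the unweighted ball $\|x-x^*\|\le\varepsilon$, whereas the proof there concludes with the weighted ball, as Theorem 1 does. The unweighted clause is false in general. Take the Euclidean norm and $F(x)=\operatorname{diag}(1,\frac14)\,x$. For any $\varepsilon>0$, let

$$x_0=(\varepsilon,0),\qquad x_1=(0,2\varepsilon),\qquad x_k=0\quad(k\ge2).$$

This sequence satisfies (4) with $\eta_k=\frac12$ and (5) with $M=4$, yet $\|x_0\|=\varepsilon$ and $\|x_1\|=2\varepsilon$.

In the unweighted norm, Theorem 1 applies to every starting point with $\|x_0-x^*\|\le\varepsilon/\|A\|$ and gives

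$$\|x_k-x^*\|\le\|A\|\,\|A^{-1}\|\,\rho^k\,\|x_0-x^*\|.$$

For the methods (2), the printed clause does hold. Indeed, Lemma 1 and (11) give $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2$ near $x^*$ with a fixed $C$, so all sufficiently small unweighted balls are invariant.
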